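# Convergence factors of Newton methods for nonlinear eigenvalue problems: arbitrary Jordan structure and existence of the limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\lambda_*$ be an isolated eigenvalue of an analytic matrix function $T$, and let $m$ be the length of its longest Jordan chain. We prove that every non-terminating sequence of the *method of successive linear problems* (MSLP) converging to $\lambda_*$ satisfies one limit relation: $(\lambda_{k+1}-\lambda_*)^m/(\lambda_{k+1}-\lambda_k)^2$ accumulates only at eigenvalues of an explicit matrix $G$. Jarlebring's formulas for semisimple and double eigenvalues are special cases.

We then study MSLP with the usual smallest correction. For $m\le2$ it is always locally convergent, and the convergence factor is given by $G$ whenever it exists. For $m\ge3$ the error is of exact order $k^{-2/(m-2)}$, provided that the dominant eigenvalues of $G$ are nonzero and simple. Examples show that local convergence can fail if either condition is dropped.

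For *augmented Newton* at a semisimple eigenvalue we prove, under a generic dominance condition, that the convergence factor exists for almost every nearby starting point. It is obtained from a quadratic eigenvalue problem.

*Key words:* nonlinear eigenvalue problems, successive linear problems, Newton's method, convergence factors, Jordan chains

## 1 Introduction

Let $T(\lambda)\in\mathbb C^{n\times n}$ be analytic near $\lambda_*$, with $\det T\not\equiv0$, and suppose that
$$T(\lambda_*)v=0$$
for some $v\neq0$. We write $\mathcal N=\ker T(\lambda_*)$ and $g=\dim\mathcal N$. Let $m$ be the order of the pole of $T(\lambda)^{-1}$ at $\lambda_*$. This is the length of the longest Jordan chain [7], and $m=1$ means that $\lambda_*$ is semisimple.

For a sequence $\lambda_k\to\lambda_*$ put
$$c_k:=\frac{\lambda_{k+1}-\lambda_*}{(\lambda_k-\lambda_*)^p},$$
with $p=2$ if $m=1$ and $p=1$ otherwise. The limit of $c_k$, if there is one, is the *convergence factor*.

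Jarlebring [3] studied $c_k$ for MSLP and augmented Newton, assuming that the iterates converge and that the eigenvalue is semisimple or double. In two cases he obtained a limit relation but no limit: MSLP at a double non-semisimple eigenvalue, and augmented Newton at a semisimple eigenvalue with a general normalization vector. His experiments suggested that the limit generically fails to exist in both cases [3, Remarks 4 and 7].

Our results on MSLP are expressed through
$$P:=\lim_{\lambda\to\lambda_*}(\lambda-\lambda_*)^mT(\lambda)^{-1},\qquad G:=\tfrac12PT''(\lambda_*).$$
Since $T(\lambda_*)P=0$, the range of $G$ lies in $\mathcal N$. The spectral radius of $G$ is denoted by $\rho$. The contributions are the following.

- MSLP (Section 2):
  - One limit relation holds for every Jordan structure and every choice of correction (Theorem 2). The next three results concern the smallest correction.
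  - If $m=1$, $g\ge2$ and $G$ has $g$ distinct nonzero eigenvalues, the convergence factor fails to exist for almost every nearby start (Theorem 5).
  - If $m=2$, the method is always locally convergent. At a double non-semisimple eigenvalue the factor exists unless $\operatorname{tr}G$ is real and negative (Theorem 6).
  - If $m\ge3$, $\rho>0$ and the eigenvalues of $G$ of modulus $\rho$ are simple, the error is of exact order $k^{-2/(m-2)}$. If there is only one such eigenvalue, we find the constant and a modification with quadratic convergence (Theorem 7, Corollary 8).
- Augmented Newton (Section 3):
  - At a semisimple eigenvalue, under a generic dominance condition, the factor exists for almost every nearby start and has an explicit formula (Theorem 10).

MSLP is due to Ruhe [10], and its local quadratic convergence at simple eigenvalues was proved by Voss [15]. Jarlebring, Koskela and Mele [4, Theorem 3.4] treat the quadratic convergence of convergent MSLP sequences at semisimple eigenvalues. Szyld and Xue [12] showed that inverse iteration (augmented Newton), Rayleigh functional iteration and Jacobi–Davidson converge at least quadratically at semisimple eigenvalues, and in general linearly at defective ones. They constructed accelerated variants in [13]. Residual inverse iteration generically has factor one at a double defective eigenvalue [5]. We are not aware of earlier rates for MSLP when $m\geq3$, or of a formula for the factor of augmented Newton with general $T$ and general normalization.

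Several classical ideas enter the proofs. The matrix $G$ plays the role of the leading coefficient in Lidskii's perturbation theory [2,9]. We use Böttcher coordinates and a variant of the Fatou coordinate of a parabolic fixed point [8]. The Newton error is treated as a perturbed power iteration, a subject studied in [11].

## 2 Convergence factors for MSLP

A step of MSLP is given by
$$T(\lambda_k)v_k=\mu_kT'(\lambda_k)v_k,\qquad \|v_k\|_2=1,\qquad \lambda_{k+1}=\lambda_k-\mu_k. \tag{1}$$
The iteration *terminates* if $\lambda_k=\lambda_*$. We speak of *standard MSLP* if $\mu_k$ is an eigenvalue of smallest modulus, with ties broken arbitrarily. The method is *locally convergent* if, for each neighborhood of $\lambda_*$, all sequences starting sufficiently close to $\lambda_*$ stay in that neighborhood and converge to $\lambda_*$ or terminate.

In the lemmas and proofs we take $\lambda_*=0$ and write $z_k$ for $\lambda_k$. Put
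$$P(z):=z^mT(z)^{-1},\qquad L(z):=zT(z)^{-1}T'(z).$$
For small $z\ne0$, the corrections $\mu$ in (1) are the numbers $z/u$, where $u$ is a nonzero eigenvalue of $L(z)$. A standard step is therefore
$$z_+=z(1-1/u),\qquad u\text{ an eigenvalue of }L(z)\text{ of largest modulus}. \tag{2}$$

The analysis rests on viewing the linearized problem as a perturbation of $T$ at the *new* iterate. Define the analytic function $K$ by
$$T(y)=T(z)+(y-z)T'(z)+(y-z)^2K(y,z), \tag{3}$$
and let $G(y,z):=P(y)K(y,z)$. This matrix is analytic near $(0,0)$, and $G(0,0)=G$.

**Lemma 1 (Basic identity)** *For small $y,z$ and $\mu=z-y$,*
$$P(y)\big(T(z)-\mu T'(z)\big)=y^mI-\mu^2G(y,z). \tag{4}$$
*In particular, if $y\neq0$ and $\mu\ne0$, then $T(z)-\mu T'(z)$ is singular if and only if $y^m/\mu^2$ is an eigenvalue of $G(y,z)$.*

**Proof.** Multiply (3) by $P(y)$, which is invertible for small $y\neq0$. □

**Theorem 2 (MSLP, arbitrary eigenvalue)** *Let $\lambda_k\to\lambda_*$ be a non-terminating sequence satisfying (1), with any choice of $\mu_k$. Then, for large $k$, the quotients*
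$$q_k:=\frac{(\lambda_{k+1}-\lambda_*)^m}{(\lambda_{k+1}-\lambda_k)^2}$$
*are defined and bounded. Every accumulation point $(\gamma,v)$ of $(q_k,v_k)$ satisfies $Gv=\gamma v$ and $v\in\mathcal N$. If $v_k$ converges, so does $q_k$.*

*If $g=1$, let $w$ be a left eigenvector and $x_0=v,x_1,\dots,x_{m-1}$ a Jordan chain. Then*
$$\lim_{k\to\infty}q_k=\gamma:=\operatorname{tr}G=\frac{w^HT''(\lambda_*)v}{2\kappa},\qquad \kappa:=\sum_{j=1}^m\frac{w^HT^{(j)}(\lambda_*)x_{m-j}}{j!}\neq0. \tag{5}$$

**Proof.** For large $k$ the matrix $T(z_k)$ is invertible, so $\mu_k\ne0$. By (4),
$$G(z_{k+1},z_k)v_k=q_kv_k.$$
Moreover, $T(z_k)v_k=\mu_kT'(z_k)v_k\to0$. These two relations prove the first part.

Let $g=1$. The only eigenvalue of $G$ on $\mathcal N$ is $\operatorname{tr}G$, so $q_k\to\operatorname{tr}G$. From $T(0)P=PT(0)=0$ we get $P=\alpha vw^H$ for a scalar $\alpha$. The Jordan chain equations say that $T(z)\sum_jx_jz^j=z^mb+O(z^{m+1})$ for a vector $b$, and $w^Hb=\kappa$. Multiplying by $T(z)^{-1}$ and letting $z\to0$ gives $v=Pb=\alpha\kappa v$. Hence $P=vw^H/\kappa$, and (5) follows. □

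**Remark 3 (The known formulas)** For $m=1$, boundedness of $q_k$ gives $|z_{k+1}|\le C(|z_k|^2+|z_{k+1}|^2)$. Thus $z_{k+1}=O(z_k^2)$ and $c_k-q_k\to0$. Since $w^HT'(\lambda_*)P=w^H$ for every left eigenvector $w$, the relation $Gv=\gamma v$ gives the formula of [3, Theorem 1].

For $m=2$ we have $q_k=c_k^2/(1-c_k)^2$. When $g=1$, (5) is then the quadratic relation of [3, Theorem 3].

We next show that the standard iteration converges, and determine which solution of the limit relation it selects.

**Lemma 4 (Limit spectrum)** *Let $a$ be the order of the zero of $\det T$ at $0$. As $z\to0$, the polynomial $t\mapsto\det(I-tL(z))$ converges coefficientwise to*
$$(1-t)^g\quad\text{if }m=1,\qquad (1-t)^a\det\Big(I-\frac{t^2}{(1-t)^2}G\Big)\quad\text{if }m=2.$$

**Proof.** Fix $t\ne1$ and put $y=(1-t)z$. By (4),
$$\det(I-tL(z))=\frac{\det T(y)}{\det T(z)}\det\Big(I-\frac{t^2z^{2-m}}{(1-t)^m}G(y,z)\Big).$$
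The first factor tends to $(1-t)^a$, and $a=g$ if $m=1$. For polynomials of degree at most $n$, convergence at $n+1$ points implies convergence of the coefficients. □

**Theorem 5 (MSLP, $m=1$)** *If $\lambda_*$ is semisimple, standard MSLP is locally and at least quadratically convergent. Suppose also that $g\ge2$ and that $G$ has $g$ distinct nonzero eigenvalues. Then, for almost every $\lambda_0$ near $\lambda_*$, the iteration does not terminate, and neither $c_k$ nor $v_k$ converges.*

**Proof.** By Lemma 4, $g$ eigenvalues of $L(z)$ tend to $1$ and the others tend to $0$. Hence $z_+=o(z)$ in (2), which gives local convergence. The order follows from Remark 3.

Under the additional assumption, the nonzero eigenvalues $\gamma_1,\dots,\gamma_g$ of $G$ are simple, because $\operatorname{rank}G\le g$. They extend to analytic eigenvalues $\gamma_j(y,z)$ of $G(y,z)$. By the implicit function theorem, the equation $y=(z-y)^2\gamma_j(y,z)$ has an analytic solution
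$$y=\varphi_j(z)=\gamma_jz^2+O(z^3).$$
By Lemma 1, these solutions account for the $g$ eigenvalues of $L(z)$ near $1$. So a standard step is $z_+=\varphi_j(z)\ne0$, where $j$ minimizes
$$|z-\varphi_j(z)|=|z|\big(1-\operatorname{Re}(\gamma_jz)+O(|z|^2)\big).$$
If $j$ is selected and $i\ne j$, then $\operatorname{Re}((\gamma_j-\gamma_i)z)\ge-O(|z|^2)$. Hence, for small $z$, the index $j$ is never selected when $z/|z|$ lies in a certain fixed open arc.

Suppose that $c_k$ converges. Since $c_k=\gamma_j+O(z_k)$ for the selected index $j$, this index is eventually constant. By Böttcher's theorem [8, Theorem 9.1], there is a conformal map $\psi_j$ near $0$ with $\psi_j(0)=0$ and $\psi_j\circ\varphi_j=\psi_j^2$. The argument of $\psi_j(z_k)$ therefore eventually doubles at each step while avoiding an open arc.

The doubling map is ergodic, so almost every angle visits that arc infinitely often. Consequently some $z_k$ lies in a fixed null set $E_j\subset\mathbb C$. Then $z_0$ lies in the preimage of $E_1\cup\dots\cup E_g$ under one of the countably many finite compositions of $\varphi_1,\dots,\varphi_g$. These compositions are nonconstant analytic functions, so all the preimages are null sets.

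Finally, convergence of $v_k$ would imply convergence of $c_k$, by Theorem 2 and Remark 3. □

Thus, for generic multiple semisimple eigenvalues, the hypothesis of [3, Theorem 1] that $v_k$ converges fails for almost every start of standard MSLP.

**Theorem 6 (MSLP, $m=2$)** *Let $m=2$. Among all $\theta$ such that $\theta^2$ is an eigenvalue of $G$, let $\Theta$ be the set of those maximizing $|1+\theta|$. Standard MSLP is locally convergent. For a non-terminating sequence converging to $\lambda_*$, the distance from $c_k$ to $\{\theta/(1+\theta):\theta\in\Theta\}$ tends to zero, and*
$$\limsup_{k\to\infty}|c_k|\le\sqrt{\frac{\rho}{1+\rho}}<1.$$
*In particular, if $g=1$ and $\gamma$ in (5) is not a negative real number, then*
$$\lim_{k\to\infty}c_k=\frac{\sqrt\gamma}{1+\sqrt\gamma},\qquad\operatorname{Re}\sqrt\gamma\ge0. \tag{6}$$
*If $g=1$ and $\gamma<0$, then $|c_k|\to\sqrt{|\gamma|/(1+|\gamma|)}$.*

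**Proof.** We have
$$(1-t)^2-\theta^2t^2=\big(1-(1+\theta)t\big)\big(1-(1-\theta)t\big).$$
By Lemma 4, the limits of the eigenvalues of $L(z)$ are the numbers $1\pm\theta$, where $\theta^2$ runs through the nonzero eigenvalues of $G$, possibly together with $1$ and $0$.

If $\rho>0$, one of these limits has modulus greater than one. If $\rho=0$, the largest limit is $1$ and $\Theta=\{0\}$. In both cases the limits of largest modulus are the numbers $1+\theta$ with $\theta\in\Theta$. By (2), $z_+/z$ approaches the set $\{\theta/(1+\theta):\theta\in\Theta\}$ as $z\to0$.

Comparing $\theta$ with $-\theta$ shows that $\operatorname{Re}\theta\ge0$ on $\Theta$. Therefore
$$\Big|\frac{\theta}{1+\theta}\Big|^2\le\frac{|\theta|^2}{1+|\theta|^2}\le\frac\rho{1+\rho},$$
which gives local convergence and the bound. If $g=1$, then $\Theta=\{\sqrt\gamma\}$, except that $\Theta=\{\pm i|\gamma|^{1/2}\}$ when $\gamma<0$. □

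No rule for selecting $\mu_k$ is fixed in [3]. Under the standard rule, persistent oscillation between the two roots, as reported in [3, Example 2], is possible only if $\gamma<0$.

For longer Jordan chains the convergence is generically sublinear.

**Theorem 7 (MSLP, $m\ge3$)** *Let $m\ge3$ and $\rho>0$, and suppose that the eigenvalues $\gamma_1,\dots,\gamma_r$ of $G$ of modulus $\rho$ are algebraically simple. Then standard MSLP is locally convergent. For every $\lambda_0\ne\lambda_*$ sufficiently close to $\lambda_*$, we have $c_k\to1$, and there are constants $C_1,C_2>0$ such that*
$$C_1k^{-2/(m-2)}\le|\lambda_k-\lambda_*|\le C_2k^{-2/(m-2)},\qquad k\ge1.$$
*If $r=1$, then*
$$\lim_{k\to\infty}k^2(\lambda_k-\lambda_*)^{m-2}=\frac{4\gamma_1}{(m-2)^2},\qquad \lim_{k\to\infty}k(1-c_k)=\frac2{m-2}. \tag{7}$$

**Proof.** Put $\nu=(m-2)/2$. All $o(1)$ terms refer to $z\to0$ and are uniform in the choices made.

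*Step 1: pairs of large eigenvalues of $L(z)$.* Extend $\gamma_j$ to an analytic eigenvalue $\gamma_j(y,z)$ of $G(y,z)$. Write $\mu=tz$ and $y=(1-t)z$, with $z\neq0$ and $t$ small. The equation $y^m=\mu^2\gamma_j(y,z)$ is equivalent to $F_j(t,z)^2=\varepsilon^2$, where $\varepsilon^2:=z^{m-2}/\gamma_j(z,z)$ and
$$F_j(t,z):=\frac{t}{(1-t)^{m/2}}\Big(\frac{\gamma_j((1-t)z,z)}{\gamma_j(z,z)}\Big)^{1/2}=t+\Big(\frac m2+O(z)\Big)t^2+O(t^3).$$
The function $F_j$ is analytic near $(0,0)$. By the implicit function theorem, $F_j(t,z)=\varepsilon$ has exactly one small solution $t$. It satisfies $1/t=1/\varepsilon+R_j(\varepsilon,z)$, where $R_j$ is analytic and $R_j(0,0)=m/2$. By Lemma 1, $L(z)$ has the two eigenvalues
$$u_j^\pm=\pm1/\varepsilon+R_j(\pm\varepsilon,z).$$

Both $s_j:=u_j^++u_j^-$ and $\varepsilon(u_j^+-u_j^-)$ are analytic in $(\varepsilon,z)$ and even in $\varepsilon$. They are therefore analytic functions of $z$, with values $m$ and $2$ at $z=0$. Setting $W_j:=m(u_j^+-u_j^-)/(2s_j)$, we obtain
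$$u_j^\pm=s_j(z)\Big(\frac12\pm\frac{W_j}m\Big),\qquad W_j^2=\beta_j(z)z^{-2\nu}, \tag{8}$$
where $\beta_j$ is analytic and $\beta_j(0)=\gamma_j$.

*Step 2: the selected eigenvalue.* Let $u$ be an eigenvalue of $L(z)$ with $|u|\ge\min(|u_1^+|,|u_1^-|)$. Then $t=1/u=o(1)$. By Lemma 1, $u^2z^{m-2}(1-t)^m$ is an eigenvalue of $G(y,z)$, and its modulus is at least $\rho-o(1)$. It must equal $\gamma_j(y,z)$ for some $j\le r$. Hence $u$ is one of the $u_j^\pm$.

By (8), the larger member of a pair corresponds to the square root $W$ of $\beta_j(z)z^{-2\nu}$ with $\operatorname{Re}W\ge0$. So every standard step has the form
$$z_+=z(1-t),\qquad t=\frac{1+o(1)}{W},\qquad W^2=\beta_j(z)z^{-2\nu},\qquad \operatorname{Re}W\ge0, \tag{9}$$
for some $j\le r$. Continue each $W_i$ along the segment from $z$ to $z_+$. This multiplies it by
$$(1-t)^{-\nu}\big(\beta_i(z_+)/\beta_i(z)\big)^{1/2}=1+\nu t(1+o(1)).$$
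Since $|W_i|/|W|\to1$, each $W_i$ changes by an amount of modulus $\nu+o(1)$. The selected root becomes
$$W_+=W+\nu+o(1). \tag{10}$$

*Step 3: a function that increases at every step.* Let
$$X(z):=\rho^{1/2}|z|^{-\nu},\qquad Y(z):=\min_{i\le r}|\operatorname{Re}W_i(z)|.$$
The value of $Y$ does not depend on the signs of the roots, and $|W_i|=X(1+o(1))$. For $i\neq j$ we have $W_i^2/W_j^2\to\gamma_i/\gamma_j\ne1$. Hence there is $\delta\in(0,1)$ such that, for small $z$, at most one index $i$ satisfies $|\operatorname{Re}W_i|\le3\delta X$.

Put $V:=X+\delta Y$, and let a subscript $+$ denote evaluation at $z_+$. By Step 2,
$$X_+-X=\nu\frac{\operatorname{Re}W}{X}+o(1),\qquad |Y_+-Y|\le\nu+o(1).$$
There are two cases.

- If $\operatorname{Re}W\ge2\delta X$, then $V_+-V\ge2\delta\nu-\delta\nu-o(1)$.
- If $0\le\operatorname{Re}W<2\delta X$, then the minimum defining $Y$ is attained by the selected index at both $z$ and $z_+$. By (10), $Y_+-Y=\nu+o(1)$. Also $X_+-X\ge-o(1)$.

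In both cases $V_+-V\geq\delta\nu-o(1)$. Thus, for all sufficiently small $z_*>0$ and $0<|z|\le z_*$,
$$\delta\nu/2\le V_+-V\le3\nu,\qquad X\le V\le3X,$$
and the last pair of inequalities also holds at $z_+$. If $X(z_0)\ge3X(z_*)$, induction gives
$$X(z_k)\ge V(z_k)/3\ge V(z_0)/3\ge X(z_*).$$
So the iterates stay in $0<|z|\le z_*$, and $X(z_k)$ lies between two positive multiples of $k$ for $k\geq1$. This proves local convergence and the two-sided bound. By (9), $c_k\to1$.

*Step 4: the case $r=1$.* By (10), $\operatorname{Re}W_+>0$, so $W_+$ is the root selected in the next step. The selected roots therefore satisfy $W^{(k+1)}=W^{(k)}+\nu+o(1)$, and $W^{(k)}/k\to\nu$. Both limits in (7) now follow from (9). □

**Corollary 8 (Restoring quadratic convergence)** *Assume the hypotheses of Theorem 7 with $r=1$. For $\lambda\ne\lambda_*$ near $\lambda_*$, let $\mu$ and $\mu'$ be the two distinct eigenvalues of smallest modulus of $T(\lambda)-\mu T'(\lambda)$. Then*
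$$\lambda-\frac{m}{1/\mu+1/\mu'}=\lambda_*+O(|\lambda-\lambda_*|^2).$$

**Proof.** By Step 2, these eigenvalues are $z/u_1^\pm$. The left-hand side is $z(1-m/s_1(z))$, and $s_1(z)=m+O(z)$. □

This resembles Schröder's correction for multiple roots and Lancaster's trace iteration [6], but it uses only two eigenvalues of the linearized problem.

**Remark 9 (The hypothesis of Theorem 7)** For $g=1$, the hypothesis is exactly $w^HT''(\lambda_*)v\ne0$, the condition used for double eigenvalues in [3], and then $r=1$. In this case no other choice of $\mu_k$ does better. Indeed, (5) gives $|\mu_k|=(1+o(1))|\gamma|^{-1/2}|z_{k+1}|^{m/2}$ for every non-terminating convergent sequence. Hence $|z_{k+1}|^{-\nu}-|z_k|^{-\nu}\le\nu|\gamma|^{-1/2}+o(1)$, and
$$\liminf_{k\to\infty}k^2|z_k|^{m-2}\ge4|\gamma|/(m-2)^2.$$

For general $g$, take a local Smith form $T=EDF$, with $E,F$ analytic and invertible and $D=\operatorname{diag}(z^{m_i})$ [1,7]. Let $J$ be the coordinate projector onto the indices with $m_i=m$. Then $P=F(0)^{-1}JE(0)^{-1}$. Expanding $T''(0)$ shows that, for $m\ge3$, the nonzero eigenvalues of $G$ are those of
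$$J\,E(0)^{-1}E'(0)\,D(0)\,F'(0)F(0)^{-1}J. \tag{11}$$
The matrices $E'(0)$ and $F'(0)$ are arbitrary. So for every Jordan structure with $m\geq3$ and $g<n$, the hypothesis holds with $r=1$ for generic $E$ and $F$.

## 3 Convergence factors for augmented Newton

Augmented Newton [10,14] is Newton's method for the system $T(\lambda)x=0$, $d^Hx=1$. Its iterates satisfy
$$x_{k+1}=\alpha_kT(\lambda_k)^{-1}T'(\lambda_k)x_k,\qquad \lambda_{k+1}=\lambda_k-\alpha_k, \tag{12}$$
where $\alpha_k^{-1}=d^HT(\lambda_k)^{-1}T'(\lambda_k)x_k$. In [3, Theorem 6], the limit of $c_k$ at a semisimple eigenvalue is found only for $d^H=w^HT'(\lambda_*)$. To treat general $d$, we associate with each eigenvector $v$ satisfying $d^Hv=1$ the quadratic matrix polynomial
$$Q_v(\sigma):=T(\lambda_*)+\sigma T'(\lambda_*)+\frac{\sigma^2}2T''(\lambda_*)vd^H.$$
The proof below shows that $\det Q_v\not\equiv0$ when $\lambda_*$ is semisimple.

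**Theorem 10 (Augmented Newton, semisimple eigenvalue)** *Let $\lambda_*$ be semisimple, and let $v$ be an eigenvector with $d^Hv=1$. Suppose that the rational row vector $d^HQ_v(\sigma)^{-1}$ has exactly one nonzero pole $\sigma(v)$ of smallest modulus, and that this pole is simple. Then the same holds for all normalized eigenvectors near $v$.*

*For almost every $(\lambda_0,x_0)$ near $(\lambda_*,v)$ with $d^Hx_0=1$, we have $\lambda_k\neq\lambda_*$ for all $k$, the iterates (12) converge to an eigenpair $(\lambda_*,v_\infty)$, and*
$$\lim_{k\to\infty}\frac{\lambda_{k+1}-\lambda_*}{(\lambda_k-\lambda_*)^2}=-\frac1{\sigma(v_\infty)}. \tag{13}$$
*If $\lambda_*$ is simple, then $v_\infty=v$.*

**Proof.** *Step 1: the error recursion.* Write $T_0=T(0)$, $T_1=T'(0)$, $b=\frac12T''(0)v$ and $T(z)^{-1}=P/z+R(z)$. Expanding $T^{-1}T=I$ gives $PT_0=0$ and $PT_1+R(0)T_0=I$. Hence $\Pi:=PT_1$ is a projector onto $\mathcal N$, and $(I-\Pi)P=0$. Put
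$$\mathcal Z:=\ker\Pi,\qquad S:=(I-\Pi)R(0),\qquad H:=ST_1|_{\mathcal Z}.$$
Then $ST_0=I-\Pi$. We can write $L(z)=\Pi+zL_1(z)$, where $L_1$ is analytic and $(I-\Pi)L_1(0)=ST_1$.

For $x^\circ\in\mathcal N$, equation (3) with $y=0$ gives $zT'(z)x^\circ=T(z)x^\circ+z^2K(0,z)x^\circ$. Therefore
$$L_1(z)x^\circ=P(z)K(0,z)x^\circ,\qquad (I-\Pi)L_1(z)x^\circ=z(I-\Pi)R(z)K(0,z)x^\circ. \tag{14}$$
In particular, $ST_1\Pi=0$.

Let $d^Hx=1$, $e=(I-\Pi)x$ and $\xi=(e,z)\in\mathcal Z\times\mathbb C$. One step of (12) is
$$x_+=\frac{L(z)x}\tau,\qquad z_+=\frac{z(\tau-1)}\tau,\qquad \tau=d^HL(z)x=1-d^He+zd^HL_1(z)x.$$
These formulas are analytic near $(0,v)$, and we use them also when $z=0$. They give $x_+-x=O(\|\xi\|)$ and, by (14),
$$\xi_+=zM(z,x)\xi,\qquad M(z,x):=\frac1\tau\begin{pmatrix}(I-\Pi)L_1(z)&(I-\Pi)R(z)K(0,z)\Pi x\\-d^H&d^HL_1(z)x\end{pmatrix}. \tag{15}$$
At the eigenpair,
$$M_v:=M(0,v)=\begin{pmatrix}H&Sb\\-d^H&d^HPb\end{pmatrix}.$$

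It follows by induction that, for starts in a small ball around $(0,v)$, the iterates stay near $(0,v)$ and
$$\|\xi_k\|\le2^{1-2^k}\|\xi_0\|,\qquad \|x_k-v_\infty\|\le C\|\xi_k\| \tag{16}$$
for some $v_\infty\in\mathcal N$ with $d^Hv_\infty=1$. The convergence is uniform, so $v_\infty$ is analytic in the starting point.

*Step 2: the connection with $Q_v$.* The identities of Step 1 give
$$(P+S)(T_0+\sigma T_1)=\sigma\Pi+(I+\sigma H)(I-\Pi).$$
Hence $T_0+\sigma T_1$ is invertible for small $\sigma\neq0$, and
$$\omega(\sigma):=d^H(T_0+\sigma T_1)^{-1}=\sigma^{-1}d^HP+d^H(I+\sigma H)^{-1}S.$$
By the Sherman–Morrison formula, $Q_v(\sigma)$ is also invertible for small $\sigma\ne0$, and
$$d^HQ_v(\sigma)^{-1}=\frac{\omega(\sigma)}{1+\sigma^2\omega(\sigma)b}.$$

Let $\ell(e,z):=z$ and $\Phi_v(\sigma):=\ell(I+\sigma M_v)^{-1}$. Block elimination yields
$$\Phi_v(\sigma)(e,z)=\frac{z+\sigma d^H(I+\sigma H)^{-1}e}{1+\sigma^2\omega(\sigma)b}.$$
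Thus $\Phi_v(\sigma)(Sy,d^HPy)=\sigma d^HQ_v(\sigma)^{-1}y$ for all $y\in\mathbb C^n$. The map $y\mapsto(Sy,d^HPy)$ is onto $\mathcal Z\times\mathbb C$, as the choice $y=T_0e+zT_1v$ shows. So $\Phi_v$ and $d^HQ_v^{-1}$ have the same nonzero poles, with the same orders.

Write $\omega=\mathbf a/q$, where the row polynomial $\mathbf a$ and the scalar polynomial $q$ have no common zero. Then
$$d^HQ_v^{-1}=\frac{\mathbf a}{q+\sigma^2\mathbf ab},$$
and this fraction is reduced for every $b$. Its denominator has a simple zero at $0$ and depends continuously on $v$.

Choose $\sigma_*>|\sigma(v)|$ so that $\sigma(v)$ is the only nonzero pole in $|\sigma|\le\sigma_*$. By Rouché's theorem, for normalized eigenvectors $v'$ near $v$, the function $\Phi_{v'}$ has exactly one pole $\sigma(v')$ in this disc. That pole is simple and lies in the interior. This proves the first assertion.

*Step 3: the limit.* Define $\eta_0=\xi_0$ and $\eta_{k+1}=M(z_k,x_k)\eta_k$. By (15), $\xi_k=z_0\cdots z_{k-1}\eta_k$. Hence, if all $\ell\eta_k$ are nonzero, then all $z_k$ are nonzero and
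$$c_k=\ell\eta_{k+1}/\ell\eta_k.$$

Put $\Delta_k:=M(z_k,x_k)-M_{v_\infty}$. We have $\|\eta_k\|\le C^k\|\xi_0\|$ and, by (16), $\|\Delta_k\|\le C2^{-2^k}\|\xi_0\|$. Therefore
$$f(\sigma):=\xi_0+\sum_{k\ge0}(-\sigma)^{k+1}\Delta_k\eta_k$$
is entire in $\sigma$ and analytic in the starting point. It equals $\xi_0+O(\|\xi_0\|^2)$ on $|\sigma|\le\sigma_*$. Summing the recursion for $\eta_k$ gives, for small $\sigma$,
$$\sum_{k\ge0}(-\sigma)^k\ell\eta_k=\Phi_{v_\infty}(\sigma)f(\sigma).$$

Let $h$ be the residue of the right-hand side at $\sigma_\infty:=\sigma(v_\infty)$. It is an integral over $|\sigma|=\sigma_*$, so it is analytic in the starting point. Subtracting the principal part and applying Cauchy's estimate gives
$$(-1)^k\ell\eta_k=-h\sigma_\infty^{-k-1}+O(\sigma_*^{-k}).$$
Thus (13) holds whenever $h$ and all $\ell\eta_k$ are nonzero.

*Step 4: the exceptional set.* Given $\xi=(e,z)$, start from $z_0=\epsilon z$ and $x_0=(1-\epsilon d^He)v+\epsilon e$. Then $\xi_0=\epsilon\xi$ and $v_\infty=v+O(\epsilon)$, so
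$$h=\epsilon\big(\operatorname{Res}_{\sigma(v)}\Phi_v\big)\xi+O(\epsilon^2),\qquad \ell\eta_k=\epsilon\,\ell M_v^k\xi+O(\epsilon^2).$$
The residue is nonzero. Also $\ell M_v^k\ne0$ for each $k$, since otherwise $\Phi_v$ would be a polynomial. Hence none of the analytic functions $h,\ell\eta_0,\ell\eta_1,\dots$ vanishes identically on the ball. The union of their zero sets has measure zero. □

**Remark 11 (Genericity)** The hypothesis holds for almost every value of the vector $T''(\lambda_*)v$. This vector determines the last column of $M_v$, which can be arbitrary. Factor out the unobservable subspace of the pair $(M_v,\ell)$, which does not depend on that column. By the pole assignment theorem [16], the characteristic polynomial on the quotient is an affine function of the column that ranges over all monic polynomials of its degree. Its roots therefore generically have distinct nonzero moduli, and their negative reciprocals are the poles of $\Phi_v$. Thus the generic situation is the opposite of the one suggested in [3, Remark 7].

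**Remark 12 (Two special cases)** If $d^H=w^HT'(\lambda_*)$, then
$$w^HQ_v(\sigma)=\sigma\big(1+\tfrac\sigma2w^HT''(\lambda_*)v\big)d^H.$$
When $w^HT''(\lambda_*)v\neq0$ there is exactly one nonzero pole, and (13) gives the value in [3, Theorem 6].

Let $T(\lambda)=A-\lambda I$, and suppose there is a unique other eigenvalue $\lambda'$ closest to $\lambda_*$. If $\lambda'$ is simple and its eigenvector is not orthogonal to $d$, then (13) gives the factor $1/(\lambda_*-\lambda')$.

## 4 Examples

The examples are exact calculations, with $\lambda_*=0$.

**Example 1 (All chain lengths)** For $m\ge2$ and $\gamma\ne0$, let
$$T(\lambda)=\begin{pmatrix}\lambda^m+\gamma\lambda^2&\lambda\\\gamma\lambda&1\end{pmatrix}.$$
Then $\det T=\lambda^m$, $g=1$ and
$$\det(T-\mu T')=\lambda^m-m\lambda^{m-1}\mu-\gamma\mu^2.$$
For $m=2$ we have $\operatorname{tr}G=1+\gamma$. The corrections are $\mu=\lambda/(1\pm\sqrt{1+\gamma})$, in agreement with (6). For $m\ge3$ we have $\operatorname{tr}G=\gamma$. With $\gamma=1$, Theorem 7 gives $\lambda_k\sim4/k^2$ for $m=3$ and $\lambda_k^2\sim1/k^2$ for $m=4$.

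**Example 2 (A repelling triple eigenvalue)** Let
$$T(\lambda)=\begin{pmatrix}80\lambda&1&0\\108\lambda^2&\lambda&1\\27\lambda^3&0&\lambda\end{pmatrix}.$$
Here $\det T=-\lambda^3$, $g=1$ and $m=3$. The eigenvectors $v=e_1$ and $w=e_3$ satisfy $w^HT''(0)v=0$, so $\rho=0$. Expanding the determinant gives
$$\det(T-\mu T')=-(\lambda+5\mu)(\lambda-4\mu)^2.$$
The smallest correction is $\mu=-\lambda/5$. Hence $\lambda_{k+1}=\frac65\lambda_k$, and standard MSLP diverges from every $\lambda_0\ne0$. So $\rho>0$ cannot be dropped in Theorem 7. By Theorems 5 and 6, three is the smallest chain length for which local convergence can fail.

**Example 3 (A multiple dominant eigenvalue of $G$)** With $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $N=\begin{pmatrix}0&0\\1&0\end{pmatrix}$, let
$$T(\lambda)=\begin{pmatrix}I&A(\lambda I-\frac12\lambda^2N)\\0&I\end{pmatrix}\begin{pmatrix}\lambda^6I&0\\0&I+\lambda N\end{pmatrix}\begin{pmatrix}I&0\\\lambda I&I\end{pmatrix}.$$
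Then $m=6$ and $g=2$. Absorbing $I+\lambda N$ into the last factor and using (11) shows that the only nonzero eigenvalue of $G$ is $1$, with algebraic multiplicity two.

Put $\phi=\lambda^6-6\lambda^5\mu$. Removing the outer factors and taking a Schur complement gives
$$\det(T-\mu T')=\det\begin{pmatrix}\phi I&-\mu A\\-\mu(I+\lambda N)&I+(\lambda-\mu)N\end{pmatrix}=(\phi-\mu^2)^2-\mu^3\phi.$$
For $\lambda=-x<0$ and $\mu=x^3\zeta$, the corrections are determined by
$$(1+6x^2\zeta-\zeta^2)^2=x^3\zeta^3(1+6x^2\zeta).$$
As $x\to0$, the four roots are
$$\zeta=1\pm\tfrac12x^{3/2}+O(x^2),\qquad \zeta=-1\pm\tfrac i2x^{3/2}+O(x^2).$$
The root of smallest modulus is unique, and hence real, and it is close to $1$. So $\lambda_+=-x-x^3\zeta$ is real and less than $-x-x^3/2$. From every small negative start, the iterates leave a fixed neighborhood of $0$. Thus simplicity cannot be dropped in Theorem 7 either.

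## 5 Conclusions

The matrix $G=\frac12PT''(\lambda_*)$ governs the limit behavior of MSLP for every Jordan structure. With the smallest correction, the method converges locally and at least quadratically for $m=1$, and at least linearly for $m=2$. For $m\ge3$ it converges at the rate $k^{-2/(m-2)}$ when the dominant eigenvalues of $G$ are nonzero and simple. The convergence factor exists generically in the two cases left open in [3], namely standard MSLP at double non-semisimple eigenvalues and augmented Newton at semisimple eigenvalues. It generically fails to exist for standard MSLP at multiple semisimple eigenvalues.

We have not classified the behavior of MSLP for $m\ge3$ outside the hypothesis of Theorem 7. There Theorem 2 still applies to convergent sequences, but local convergence may fail. Augmented Newton at defective eigenvalues is not treated here.
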